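# The Degree Distribution of Preferential Attachment with Arbitrary Affinities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In preferential attachment with affinities, vertex $t$ links to an older vertex $v$ with probability proportional to the in-degree of $v$ plus an affinity $f(v,t)$. Lee, Zaheer, Günnemann and Smola introduced this model and stated a power law with exponent $2+\bar f(t)$, where $\bar f(t)$ is the mean affinity of the latest vertex. That statement fails in general, already for two communities.

We give a formula for the degree distribution that holds for every $f\ge0$. If the numbers $1+\bar f(t)$ have limiting harmonic mean $H\in(1,\infty)$, and the affinities have a bounded moment of order above $H+\frac12$, then the exponent is $1+H$. In that case the power law holds at each single degree $k$ up to the order of the maximum degree, and our formula gives the expected count with error $O(1/k)$. The moment threshold $H+\frac12$ for this power law is sharp, and the endpoint fails. For affinities computed from random attributes we also find the exact constant.

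## 1 INTRODUCTION

Links in citation, web and social networks form for two reasons: the target is popular, or it resembles the source. Preferential attachment describes the first reason and produces heavy-tailed degrees. It is natural to ask how much of that conclusion survives once resemblance is added.

Lee et al. [1] proposed a simple way to combine the two. Their model, Preferential Attachment in Graphs with Affinities (PAGA), replaces the constant attractiveness of Buckley and Osthus [2] by a function of both endpoints. This removes the structure on which the usual analyses rest. Vertices of equal degree no longer attract links at equal rates, so the recursion for the degree counts does not close. The attractiveness of a vertex also changes with each arrival, so the exchangeable urn representation is lost.

This paper determines the degree distribution of PAGA without any structural assumption on the affinities. They need not be random, symmetric, bounded or convergent. The main tool is that the degree of a vertex is log-concave once we condition on the time of its first incoming edge. This turns estimates of means and variances into estimates of individual probabilities.

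**Outline:** Sec. 2 reviews earlier results. Sec. 3 defines the model and states our theorems, Sec. 4 applies them to examples, and Sec. 5 concludes. Full proofs are in the appendices.

## 2 RELATED WORK

Results on degrees come in two strengths. One may fix $k$, let the graph grow, and then study the tail of the limit. Or one may control the count at degree $k$ in a finite graph, uniformly in $k$. We seek the second kind. We index vertices by in-degree, so that in-degree $k$ means degree $m+k$.

| Symbol | Meaning |
|---|---|
| $G_m^t$ | Graph with $t$ vertices and $M=mt$ edges |
| $Z_v(n)$ | In-degree of $v$ after $n$ edges |
| $X(k,t)$, $N(k,t)$ | Number of vertices of in-degree $k$ in $G_m^t$, and its mean |
| $f(v,t)$, $\bar f(t)$ | Affinity for $v<t$, and $\frac1{t-1}\sum_{v<t}f(v,t)$ |
| $\lesssim$, $\asymp$ | Inequality and equality up to constant factors |

### 2.1 Buckley-Osthus model

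For constant $f$, Grechnikov [3] removed the restrictions in [2] and proved
$$N(k,t)=\frac{\mathrm B(k+mf,\,f+2)}{\mathrm B(mf,\,f+1)}\,t+O(1/k)$$
for all $k\geq1$, together with concentration. Here $\mathrm B$ is the Beta function. Brightwell and Luczak [4] also treat growing degrees, for the standard tree. Neither work allows affinities.

### 2.2 Additive fitness

When $f(v,t)$ depends only on $v$, one obtains the additive fitness model of Ergün and Rodgers [5], up to conventions about loops. For i.i.d. fitnesses of finite mean, Lodewijks and Ortgiese [6] find the limit of $X(k,t)/t$ for fixed $k$, the tail of that limit, and the maximum degree. Lo [7] proves a total variation rate $t^{-d}$, with $d<1$, for trees under a moment of order above four. Sénizergues [8] treats deterministic fitnesses by an urn representation. The degree distribution results in [6, 7] do not give relative estimates over the whole range of degrees. None of these models lets the attractiveness depend on the arriving vertex.

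### 2.3 Attribute models

Dorogovtsev and Mendes [9] studied a random attractiveness carried by the new link, by a non-rigorous continuum method. Their computation anticipates our exponent in that special case. There are rigorous results for similarities that *multiply* the degree [10, 11]. That is a different mechanism, in which the exponent varies with the type of a vertex.

### 2.4 PAGA

Theorem 1 of [1] assumes $f\ge0$ and $\Omega(1/t)\le\bar f(t)\le O(1)$. It asserts a formula like Grechnikov's, with error $O(1/k)$ and exponent $2+\bar f(t)$. Its proof identifies certain averages of $f$ at neighboring degrees and times, although they can differ substantially. Sec. 4 gives counterexamples to the exponent. Theorem 3 shows that the power law can fail even when $\bar f$ is constant. We use the model of [1] but none of its results.

## 3 Degrees under Arbitrary Affinities

### 3.1 Motivation and Contributions

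An edge of vertex $t$ follows popularity with probability about $1/(1+\bar f(t))$. Otherwise it follows affinity. Hubs grow through the first mechanism, so their growth is governed by the average of $1/(1+\bar f(t))$ over time. This is why a harmonic mean appears.

Affinity can also create hubs directly. A vertex that receives $x$ affinity links in a short period has a degree with relative spread $x^{-1/2}$. Such vertices can pile up at one value of $k$, and this is the origin of the extra one half in our moment condition.

We prove the following.

- An explicit formula for the degree counts, with total error $O(\log t)$ for every $f$.
- An error $O(1/k)$ and a two-sided power law at every degree, under a moment condition. This brings the precision of [3] to general pairwise affinities.
- Sharpness of the moment condition for the power law.
- Exact asymptotics for random attributes, uniformly over all degrees of smaller order than the maximum.

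### 3.2 Model

Fix $m\ge1$ and numbers $f(v,t)\in[0,\infty)$ for $v<t$. Set $\bar f(1)=1$. Edge number $n=m(t-1)+i$, with $1\le i\le m$, leaves vertex $t$. Define
$$h_n=\frac1{n-1+n\bar f(t)},\qquad p_{v,n}=\begin{cases}m f(v,t)h_n&v<t,\\ i\bar f(t)h_n&v=t,\\0&v>t.\end{cases}$$
Given the past, edge $n$ points to $v$ with probability
$$h_nZ_v(n-1)+p_{v,n}.\tag{1}$$
This is Eq. (15) of [1] written with in-degrees. Note that $(n-1)h_n+\sum_vp_{v,n}=1$, and that each $Z_v$ is a Markov chain with respect to the history of the whole graph.

For the horizon $M=mt$ put
$$\theta_n=\prod_{j=2}^n(1+h_j),\qquad \rho_n=\frac{\theta_M}{\theta_n},\qquad q_n=\frac1{\rho_n},\qquad T(k,t)=\min\{n\ge1:\rho_n\le k\}.$$
One link received at step $n$ grows into $\rho_n$ links on average. So $T(k,t)$ is the time at which a link must arrive in order to grow to size $k$. Our formula for the degree distribution is the power series coefficient
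$$c(k,t)=\frac1t\,[\zeta^k]\sum_{v=1}^t\prod_{n=1}^{M}\left(1-p_{v,n}+p_{v,n}\frac{q_n\zeta}{1-(1-q_n)\zeta}\right).\tag{2}$$

We use two conditions, with constants $K\ge1$, $0<a\le b<1$ and $\gamma>1$.

- **(A)** $K^{-1}(n/j)^a\le\theta_n/\theta_j\le K(n/j)^b$ for all $1\le j\le n$.
- **(B$_\gamma$)** $\displaystyle\frac1{t-1}\sum_{v<t}\Big(\frac{f(v,t)}{1+\bar f(t)}\Big)^\gamma\le K$ for all $t\ge2$.

Condition (A) says that both mechanisms remain active. We have
$$\log\frac{\theta_n}{\theta_j}=\sum_{j<l\le n}\frac1{l\,(1+\bar f(\lceil l/m\rceil))}+O(1),\tag{3}$$
where the error is a sum of terms $O(l^{-2})$. So (A) holds whenever $\bar f$ stays between two positive constants. Suppose instead that
$$\frac1t\sum_{s\le t}\frac1{1+\bar f(s)}\to\frac1H,\qquad 1<H<\infty.\tag{4}$$
Then partial summation gives (A) for any $0<a<1/H<b<1$. Condition (B$_\gamma$) holds for every $\gamma$ if $f$ is bounded.

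### 3.3 Degree distribution

**Theorem 1** *Let $m\ge1$ and $f\ge0$.*

*(i) With an absolute constant $C$,*
$$\sum_{k\ge0}|N(k,t)-c(k,t)t|\le C\log(1+mt).$$

*Now assume (A) and (B$_\gamma$) with $\gamma>1/a+1/2$. The following hold with constants depending only on $m,a,b,\gamma,K$.*

*(ii) For all $k,t\ge1$,*
$$N(k,t)=c(k,t)\,t+O(1/k).$$

*(iii) There is $\varepsilon>0$ such that*
$$N(k,t)\asymp\frac{T(k,t)}k\qquad\text{for }1\le k\le\varepsilon\theta_{mt}.$$
*The upper bound holds for all $k\ge1$. For $k\ge\theta_{mt}$ it improves to $N(k,t)\lesssim k^{-1}(\theta_{mt}/k)^{\gamma-1/2}$.*

If $T\ge2$ then $k/2<\rho_T\le k$, so (A) gives $tk^{-1/a}\lesssim T\lesssim tk^{-1/b}$. Hence (4) and (B$_\gamma$) with $\gamma>H+\frac12$ imply, for every $\eta>0$,
$$t\,k^{-1-H-\eta}\lesssim N(k,t)\lesssim t\,k^{-1-H+\eta},\qquad 1\le k\le\varepsilon\theta_{mt}=t^{1/H+o(1)}.\tag{5}$$
The constants may now depend on $\eta$ and $f$. If $\theta_n\asymp n^{1/H}$, one can take $\eta=0$.

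**Proof:** The argument has four steps, carried out in Appendix A.

1. Show that the degree of a vertex is conditionally log-concave, and estimate its mean and variance.
2. Deduce bounds on single probabilities. Summing over vertices gives the upper bounds in (iii).
3. Replace the steps (1), one at a time, by steps of a branching process. Summing the errors gives (i), and step 2 sharpens this to (ii).
4. Bound $c(k,t)$ from below by size-biasing, and transfer the bound to $N(k,t)$ by (ii). □

The random counts follow their means whenever the means are large.

**Corollary 2** *For every $f\ge0$ and every set $S$ of in-degrees, $X_S=\sum_{k\in S}X(k,t)$ satisfies $\operatorname{Var}X_S\le2\,\mathbf EX_S$. Thus $X(k,t)/N(k,t)\to1$ in probability whenever $N(k,t)\to\infty$. Under the assumptions of Theorem 1(iii), the maximum degree is of order $\theta_{mt}$ in probability.*

**Proof:** Let $\lambda_v$ be the probability (1). By the Markov property, the Doob martingale of $\mathbf 1\{Z_v(M)\in S\}$ has $n$th increment $d_v(\mathbf 1\{\text{edge }n\text{ points to }v\}-\lambda_v)$, with $d_v$ determined by the past. The sum of these increments over $v$ has conditional variance
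$$\frac12\sum_{u\ne v}\lambda_u\lambda_v(d_u-d_v)^2\le2\sum_v\lambda_v(1-\lambda_v)d_v^2.$$
Taking expectations and summing over $n$ gives $\operatorname{Var}X_S\le2\sum_v\operatorname{Var}\mathbf 1\{Z_v(M)\in S\}\le2\mathbf EX_S$.

By (iii), the expected number of in-degrees above $R\theta_{mt}$ is $O(R^{1/2-\gamma})$. Also $T\ge\theta_T\ge\theta_{mt}/k$. So for large $R$ and then large $t$, the expected number in $[\theta_{mt}/R,2\theta_{mt}/R]$ is $\gtrsim R$. Markov's and Chebyshev's inequalities finish the proof. □

### 3.4 Sharpness and random attributes

The next result shows that the moment condition cannot be weakened.

**Theorem 3** *Let $m\ge1$, $H>1$ and $H<\gamma\le H+\frac12$. There is an $f$ satisfying (B$_\gamma$), with $\bar f(t)=H-1$ for all $t\ge2$, and a sequence of pairs $(k,t)$ with $k\to\infty$ and $k=o(t^{1/H})$, along which*
$$N(k,t)\gtrsim\begin{cases}t\,k^{-1-H}\log k&\text{if }\gamma=H+\frac12,\\ t\,k^{-\gamma-1/2}&\text{if }\gamma<H+\frac12.\end{cases}$$

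Here $\theta_n\asymp n^{1/H}$, so $T/k\asymp tk^{-1-H}$. Condition (B$_\gamma$) implies the same condition for smaller $\gamma$. Therefore, under (4), it guarantees $N(k,t)\asymp T/k$ in the range of Theorem 1(iii) if and only if $\gamma>H+\frac12$.

In applications, affinities are computed from attributes. Let $l,l_1,l_2,\dots$ be i.i.d. in any measurable space, and let $f(v,t)=F(l_v,l_t)$ for a measurable $F\ge0$ that is not almost everywhere zero. Define
$$\bar F(y)=\mathbf EF(l,y),\qquad \frac1H=\mathbf E\frac1{1+\bar F(l)},\qquad \beta(x)=mH\,\mathbf E\frac{F(x,l)}{1+\bar F(l)}.$$
In this setting $N(k,t)$ denotes the mean given the attributes.

**Theorem 4** *Suppose $F(x,y)\le g(x)$ with $\mathbf Eg(l)^\gamma<\infty$ for some $\gamma>H+\frac12$. Almost surely, for every sequence $k_t=o(t^{1/H})$,*
$$\max_{0\le k\le k_t}\left|\frac{N(k,t)}{t\,c_k}-1\right|\to0,\qquad c_k=\mathbf E\,\frac{\mathrm B(k+\beta(l),H+1)}{\mathrm B(\beta(l),H)}.$$
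*As $k\to\infty$,*
$$c_k\sim H\,\mathbf E\left[\frac{\Gamma(\beta(l)+H)}{\Gamma(\beta(l))}\right]k^{-1-H}.$$
*At $\beta=0$ these ratios are defined by continuity.*

## 4 Examples

**Alternating affinities:** Let $f(v,t)=1/4$ for even $t$ and $f(v,t)=4$ for odd $t$. This satisfies the assumptions of [1], whose exponent would alternate between $2.25$ and $6$. By (3), $\theta_n\asymp\sqrt n$. Theorem 1 gives $N(k,t)\asymp tk^{-3}$ for $1\le k\le\varepsilon\sqrt t$. The arithmetic mean of the affinities would also give a wrong exponent, namely $4.125$.

**Two communities:** Assign each vertex to one of two equally likely communities. Let the affinity be $1/2$ inside the first, $8$ inside the second, and $0$ between them. Then $\bar F$ takes the values $1/4$ and $4$, so $H=2$, and $\beta$ takes the values $2m/5$ and $8m/5$. For $m=1$, Theorem 4 gives $N(k,t)\sim4.72\,tk^{-3}$ whenever $k\to\infty$ and $k=o(\sqrt t)$.

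**Additive fitness:** If $F(x,y)=x$, then $H=1+\mathbf El$ and $\beta(x)=mx$. So $c_k$ is the limit found in [6] for fitness $ml$. Theorem 4 needs more moments than [6] does, but it extends the asymptotics from fixed $k$ to all $k=o(t^{1/H})$.

## 5 Conclusion and Future Work

The degree exponent of PAGA is one plus the harmonic mean of $1+\bar f$. The power law holds degree by degree under a moment condition that cannot be weakened, and formula (2) remains valid in total variation without that condition. We have not determined whether the logarithm in Theorem 1(i) is necessary. Affinities that depend on the evolving graph are also left open.

## A Proof of Theorem 1

Except in the proof of (i), we assume (A) and (B$_\gamma$). Put $r=\gamma-\frac12$, so that $ar>1$. The horizon $M$ may be any positive integer. The letters $c,C,\delta$ denote positive constants that may change from line to line.

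Since $h_n\le1/(n-1)$, we have $\theta_n/\theta_j\le n/j$ for $j\le n$. Condition (B$_\gamma$) and Hölder's inequality give, for any set $U$ of vertices,
$$\sum_vp_{v,n}^\gamma\lesssim n^{1-\gamma},\qquad\sum_{v\in U}p_{v,n}\lesssim(|U|/n)^{1-1/\gamma}.\tag{6}$$
Define $\mu_v(n)=\sum_{n<j\le M}p_{v,j}\rho_j$. By Minkowski's inequality and $a\gamma>1$, its $\ell^\gamma$ norm over $v$ is $\lesssim\rho_n\sum_{j>n}j^{1/\gamma-1}(n/j)^a\lesssim\rho_nn^{1/\gamma}$. Hence
$$\mu_v(n)\lesssim\rho_nn^{1/\gamma},\qquad\#\{v:\mu_v(n)>y\}\lesssim n(\rho_n/y)^\gamma.\tag{7}$$
Finally, there is an integer constant $L$ with
$$\sum_{n<j\le Ln}\sum_vp_{v,j}\ge n\qquad\text{for all }n\ge1.\tag{8}$$
Indeed, the left side is at least $n\sum_{n<j\le Ln}(\frac1{j-1}-h_j)\ge n((1-b)\log L-\log K-1)$.

### Step 1: Log-concavity

A law $\pi$ on the integers is log-concave if its support is an interval and $\pi(z)^2\ge\pi(z-1)\pi(z+1)$ for all $z$. We first record two standard properties.

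**Lemma 5** *Let $Z$ have a log-concave law $\pi$ with mean $\mu$, and put $\sigma^2=1+\operatorname{Var}Z$. Then $\pi(z)\le C\sigma^{-1}e^{-c|z-\mu|/\sigma}$. If $\sigma\ge C$, then $\pi(z)\ge c/\sigma$ for $|z-\mu|\le c\sigma$. The constants are absolute.*

**Proof:** Let $z_*$ be a mode, $P=\pi(z_*)$ and $d=\lceil e/P\rceil$. Unimodality gives $\pi(z_*\pm d)\le P/e$, so log-concavity gives $\pi(z)\le Pe^{1-|z-z_*|/d}$. Thus $\sigma$ and $|\mu-z_*|$ are $O(1/P)$. Chebyshev's inequality gives $P\gtrsim1/\sigma$. The upper bound follows.

For large $\sigma$, the upper bound implies $\mathbf E(Z-\mu)_+=\frac12\mathbf E|Z-\mu|\ge c_1\sigma$. Values with $Z-\mu\le c_1\sigma/3$ contribute at most $c_1\sigma/3$ to this mean. By the variance bound, so do values with $Z-\mu\ge3\sigma/c_1$. Hence some $z$ between these limits has $\pi(z)\gtrsim1/\sigma$. The same holds to the left of $\mu$, and unimodality gives the lower bound. □

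**Lemma 6** *Condition on $Z_v(n)=z_0$, where $1\le z_0<n\le M$. Then $Z_v(M)$ is log-concave with mean $\mu=z_0\rho_n+\mu_v(n)$, and $\sigma^2=1+\operatorname{Var}Z_v(M)$ satisfies*
$$\rho_n^2\lesssim\sigma^2\le2\rho_n\mu.$$
*If $z_0=1$, then also $\sigma^2\gtrsim\sum_{n<j\le M}p_{v,j}\rho_j^2$. This lemma needs only $a\gamma>1$ in place of $ar>1$.*

**Proof:** We use the argument for recurrences with affine coefficients that goes back to Kurtz [12]. Suppose the law $\pi$ at time $j-1$ is log-concave. It is supported in $[1,j-2]$. The next law is
$$\pi'(z)=A_z\pi(z)+B_z\pi(z-1),\qquad A_z=1-hz-p,\quad B_z=h(z-1)+p,$$
where $h=h_j$ and $p=p_{v,j}$. Both coefficients are nonnegative on $[1,j-1]$, and $\pi'$ is supported on an interval. We have
$$A_{z-1}A_{z+1}=A_z^2-h^2,\quad B_{z-1}B_{z+1}=B_z^2-h^2,\quad A_{z-1}B_{z+1}+A_{z+1}B_{z-1}=2A_zB_z+2h^2.$$
Expand the product below and use log-concavity of $\pi$, including $\pi(z-2)\pi(z+1)\le\pi(z-1)\pi(z)$. For $2\le z\le j-2$ this gives
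$$\pi'(z-1)\pi'(z+1)\le\pi'(z)^2-h^2(\pi(z)-\pi(z-1))^2.$$
For other $z$ the left side vanishes. So $\pi'$ is log-concave.

Let $e_j$ and $V_j$ be the mean and variance at time $j$, and put $\lambda_j=h_je_{j-1}+p_{v,j}$. Then
$$e_j=e_{j-1}+\lambda_j,\qquad V_j=(1+2h_j)V_{j-1}+\lambda_j(1-\lambda_j).$$
The first identity gives the formula for $\mu$. Since $1-j^{-2}\le(1+2h_j)/(1+h_j)^2\le1$, the variance $V_M$ lies between $\frac12$ and $1$ times $\sum_{n<j\le M}\rho_j^2\lambda_j(1-\lambda_j)$. Also
$$\rho_n/2\le\rho_je_{j-1}\le\mu,\qquad\rho_jh_j=\rho_{j-1}-\rho_j.$$
Therefore $V_M\le\mu(\rho_n-1)+\rho_n\mu$, which proves the upper bound.

For the lower bound, (A), (6) and (7) give
$$\lambda_j\lesssim(n/j)^{1-b}\,\frac{z_0+n^{1/\gamma}}n+j^{1/\gamma-1}.\tag{9}$$
So $\lambda_j\le\frac12$ for $n'<j\le M$, where $n'=\min(C_1n,M)$ and $C_1$ is an integer constant. It follows that
$$V_M\ge\tfrac18\rho_n(\rho_{n'}-1)+\tfrac14\sum_{n'<j\le M}p_{v,j}\rho_j^2.$$
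Since $\rho_{n'}\ge\rho_n/C_1$, we get $\sigma^2\gtrsim\rho_n^2$. If $z_0=1$ and $n$ exceeds a constant, (9) allows $n'=n$. For smaller $n$, the boundedly many terms with $n<j\le n'$ are each at most $\rho_n^2$. This proves the last claim. □

### Step 2: Upper bounds

**Lemma 7** *For real $y\ge1$, put $x_n=y/\rho_n$, $T=\min\{n:x_n\ge1\}$ and $D_v=\sup_{z\ge y}\Pr(Z_v(M)=z)$. Then*
$$D_v\lesssim y^{-1/2},\qquad\sum_vD_v\lesssim\frac{T\,x_T^{-r}}y\lesssim My^{-1-1/b}.$$

**Proof:** Note that $x_T<2$ unless $T=1$, and that $x_n\gtrsim x_T(n/T)^a$ for $n\ge T$.

For $v\ge2$, let $\tau_v\ge2$ be the first edge pointing to $v$. Then $\Pr(\tau_v=n)\le p_{v,n}$. Put $d_{v,n}=\sup_{z\ge y}\Pr(Z_v(M)=z\mid\tau_v=n)$. We apply Lemmas 5 and 6 in three cases.

*Case 1: $x_n\le4$.* Then $d_{v,n}\lesssim1/\rho_n\lesssim1/y$.

*Case 2: $x_n>4$ and $\mu_v(n)\le y/4$.* Then $\mu\le y/2$ and $\sigma^2\le y^2/x_n$. So $d_{v,n}\lesssim\sigma^{-1}e^{-cy/\sigma}\lesssim y^{-1}e^{-c\sqrt{x_n}}$.

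Since $\sum_vp_{v,n}\le1$ and $ar>1$, these two cases contribute $\lesssim y^{-1}(T-1+\sum_{n\ge T}x_n^{-r})\lesssim Tx_T^{-r}/y$ to $\sum_vD_v$.

*Case 3: $x_n>4$ and $\mu_v(n)>y/4$.* Let $n_v$ be the last index with $\mu_v(n_v)>y/8$, so that $T\le n\le n_v<M$. Then $\sum_{n<j\le n_v+1}p_{v,j}\rho_j\ge y/8$, and every $\rho_j$ in this sum is at least $\rho_{n_v}/2$. Thus $\sigma^2\gtrsim y\rho_{n_v}$ and
$$d_{v,n}\lesssim\sqrt{x_{n_v}}/y\le y^{-1/2}.$$
By (7), only $O(jx_j^{-\gamma})$ vertices have $n_v\in[j,2j)$. Summing over $j=2^iT\le M$, this case contributes
$$\lesssim\frac1y\sum_i2^iT\,x_{2^iT}^{1/2-\gamma}\lesssim\frac{Tx_T^{-r}}y\sum_{i\ge0}2^{i(1-ar)}\lesssim\frac{Tx_T^{-r}}y.$$

For $v=1$, let $\tau$ be the first edge that does not point to $1$. By (6) and (8),
$$\Pr(\tau>n)=\prod_{j\le n}\Big(1-\sum_{v\ge2}p_{v,j}\Big)\lesssim e^{-cn}.$$
Given $\tau=n\le M$, Lemma 6 applies with $z_0=n-1$, and gives $\mu+\sigma\lesssim n\rho_n\lesssim n\sigma$. By Lemma 5,
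$$z^{1+i}\Pr(Z_1(M)=z\mid\tau=n)\lesssim n^{1+i}\theta_M^i\qquad\text{for }i\in\{0,r\}.$$
If $\tau>M$, then $Z_1(M)=M$. Averaging over $\tau$ gives $yD_1\lesssim\min(1,x_1^{-r})\lesssim Tx_T^{-r}$.

The last inequality of the lemma follows from $x_T\ge1$, $r>1/b$ and $x_T\gtrsim y(T/M)^b$. □

Taking $y=k$ proves both upper bounds in (iii). The same proof shows, for $R\ge1$,
$$\sum_{v\ge2}\Pr\big(Z_v(M)=k,\ \tau_v\notin[T/R,RT]\big)\lesssim(R^{-1}+R^{1-ar})\,T/k.\tag{10}$$

### Step 3: Comparison with a branching process

Let $\chi_{v,n}$ be Bernoulli with mean $p_{v,n}$, and let $W_n$ be geometric on $\{1,2,\dots\}$ with mean $\rho_n$, all independent. Put
$$I_{v,n}=\sum_{n<j\le M}\chi_{v,j}W_j,\qquad Y_v=I_{v,0}.$$
Then $c(k,t)t=\sum_v\Pr(Y_v=k)$. Each affinity link founds a geometric family, as in the Yule-Simon scheme [13]. We compare $Y_v$ with $Z_v(M)$ by Lindeberg's replacement method. Until (i) is proved, we assume nothing about $f$ and all constants are absolute.

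**One replacement.** Fix $k$, $v$ and $2\le n\le M$. Write $h,p,q,I$ for $h_n,p_{v,n},q_n,I_{v,n}$, and put $x=x_n=kq$. Let $\psi_n(z)$ be the probability that $I$ plus $z$ independent copies of $W_n$ equals $k$. Then $\psi_M(z)=\mathbf 1\{z=k\}$. With the same definition at $n=1$, we have $\psi_1(Z_v(1))=\Pr(Y_v=k)$.

A geometric sum of geometric variables is geometric. Hence $\psi_{n-1}(z)=\mathbf E\psi_n(z+\xi)$, where $\xi$ has generating function
$$\Phi(\zeta)=(1-p+p\zeta)(1-h(\zeta-1))^{-z}.$$
The true increment is Bernoulli with the same mean $hz+p$. With $\Delta$ the forward difference, the discrete Taylor formula and telescoping give
$$\Pr(Y_v=k)-\Pr(Z_v(M)=k)=\sum_{n=2}^M\mathbf E\,\epsilon_{v,n}(Z_v(n-1)),\tag{11}$$
$$\epsilon_{v,n}(z)=\sum_{i\ge0}\mathbf E(\xi-i-1)_+\,\Delta^2\psi_n(z+i).$$
This error vanishes for $z=0$ and for $z>k$. For $1\le z<n$ we have $h\le hz\le1$, so
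$$\sum_{i\ge0}(3/2)^i\,\mathbf E(\xi-i-1)_+\le\tfrac12\Phi''(3/2)\lesssim hz(hz+p).\tag{12}$$

For $z,j\ge1$, a sum of $z$ copies of $W_n$ equals $j$ with probability $q\Pr(\mathrm{Bin}(j-1,q)=z-1)$. Put $s_j^2=1+jq(1-q)$ and $u=|z-jq|/s_j$. We claim that
$$|\Delta_z^2\Pr(\mathrm{Bin}(j-1,q)=z-1)|\lesssim s_j^{-3}e^{-u}.\tag{13}$$
The difference is the coefficient of $\zeta^{z+1}$ in $(1-\zeta)^2(1-q+q\zeta)^{j-1}$. On the circle $\zeta=e^{\nu+\mathrm i\omega}$, with $\nu=\pm1/s_j$ and $|\omega|\le\pi$, we have
$$|1-\zeta|^2\lesssim s_j^{-2}+\omega^2,\qquad|1-q+q\zeta|\le\exp\big(q\nu+q(1-q)(C\nu^2-c\omega^2)\big).$$
Cauchy's formula bounds the coefficient by $Ce^{-\nu(z-jq)}\int(s_j^{-2}+\omega^2)e^{-cs_j^2\omega^2}d\omega$. Choosing the sign of $\nu$ gives (13).

Define $\kappa(z,j)=s_j^{-1}e^{-u/4}$ for $z,j\ge1$, and $\kappa=0$ otherwise. Put $s^2=1+z(1-q)$. Then $|s-s_j|\le u$, so both $s/s_j$ and $s_j/s$ are at most $1+u$. Thus $\kappa\lesssim s^{-1}(1+|z-jq|/s)^{-2}$, and
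$$\kappa\lesssim1/s,\qquad\sum_z\kappa(z,j)\lesssim1,\qquad q\sum_j\kappa(z,j)\lesssim1.\tag{14}$$
Now weaken $e^{-u}$ to $e^{-u/3}$ in (13). Shifting $z$ by $i$ then costs at most $e^{i/3}\le(3/2)^i$, so (12) applies. Also $z\le(1+x)(1+u)$ for $j\le k$. Absorbing powers of $1+u$ into the exponential, we obtain
$$|\epsilon_{v,n}(z)|\lesssim\frac{hz}{s^2}\,\big(h\min(z,1+x)+p\big)\,q\,\mathbf E\kappa(z,k-I).\tag{15}$$

We have $q_n-q_{n-1}=h_nq_{n-1}\le1/n$. So for $1\le z\le\min(n,y)$,
$$\frac{hz}{s^2}=\frac{h_n}{1-q_n+1/z}\le w_n(y):=\frac{2h_n}{1-q_{n-1}+1/y}.$$
These weights satisfy
$$w_n(y)\lesssim\frac1n\ \text{ if }q_n\le\tfrac12,\qquad\sum_{n:\,q_n>1/2}w_n(y)\lesssim\int_0^1\frac{dq}{1-q+1/y}=\log(1+y).\tag{16}$$

**Proof of (i).** Bound $\min(z,1+x)$ by $z$ in (15), and sum over $k$ using (14). This gives
$$\sum_k|\Pr(Y_v=k)-\Pr(Z_v(M)=k)|\lesssim\sum_{n=2}^Mw_n(M)\,\mathbf E\big(h_nZ_v(n-1)+p_{v,n}\big).\tag{17}$$
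The expectations sum to one over $v$. Now (16) proves (i).

**Proof of (ii).** Write $Z_v=Z_v(n-1)$, which vanishes for $v\ge n$. By (15), $k$ times the total error at step $n$ is $\lesssim w_n(k)Q_n$, where
$$Q_n=x\sum_{v<n}\Big(\frac{1+x}n+p_{v,n}\Big)\mathbf E\kappa(Z_v,k-I_{v,n})$$
and $I_{v,n}$ is independent of $Z_v$. We must show that these errors add up to $O(1)$.

If $x\le4$, then $Q_n\lesssim x$. Moreover $w_n(k)\lesssim1/n$, since either $q\le\frac12$ or $k<8$. By (A), $\sum_{n:\,x_n\le4}x_n/n\lesssim1$.

From now on $x>4$. By (A) and (16), $\sum_{n:\,x_n>4}w_n(k)x_n^{-\delta}\lesssim1$ for each $\delta>0$. So any part of $Q_n$ that is $O(x^{-\delta})$ is acceptable. We split the expectation into five parts.

*(a) $I\le k/2$ and $Z_v<x/4$.* Here $\kappa\le e^{-c\sqrt x}$, so this part is $\lesssim x^2e^{-c\sqrt x}$.

*(b) $I\le k/2$ and $Z_v\ge x/4$.* Apply Lemma 7 with horizon $n-1$ and $y=x/4$. By (14), the expectation is $\lesssim D_v$, where $D_v\lesssim x^{-1/2}$ and $\sum_vD_v\lesssim nx^{-1-1/b}$. By (6), the $p_{v,n}$ that exceed $x/n$ have sum $O(x^{1-\gamma})$. So this part is
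$$\lesssim x\Big(\frac xn\sum_vD_v+x^{1-\gamma}x^{-1/2}\Big)\lesssim x^{1-1/b}+x^{3/2-\gamma}.$$
Both exponents are negative.

For the remaining parts let $U_n=\{v:\mu_v(n)>k/8\}$. By (6) and (7),
$$|U_n|\lesssim nx^{-\gamma},\qquad\sum_{v\in U_n}p_{v,j}\lesssim x^{1-\gamma}\quad\text{for }j\ge n.\tag{18}$$

*(c) $I>k/2$ and $v\notin U_n$.* For $j>n$ we have $\mathbf E(1+q/2)^{W_j}\le1+q\rho_j$. Hence $\mathbf E(1+q/2)^I\le e^{x/8}$. Since $(1+q/2)^{k/2}\ge e^{x/6}$, we get $\Pr(I>k/2)\le e^{-x/24}$. This part is $\lesssim x^2e^{-x/24}$.

*(d) $I>k/2$, $v\in U_n$ and $q>\frac12$.* Now $x\asymp k$ and $\sum_{n<j\le M}p_{v,j}\ge k/16$. By (6), all but boundedly many $p_{v,j}$ are at most $\frac12$. For such $j$, the variable $\chi_{v,j}W_j$ has mass at least $\frac12$ at $0$ and at least $p_{v,j}/2$ at $1$. Its characteristic function therefore has modulus at most $e^{-cp_{v,j}\omega^2}$ on $[-\pi,\pi]$. Fourier inversion gives $\sup_i\Pr(I=i)\lesssim k^{-1/2}$. By (14) and (18), this part is $\lesssim x^{3/2-\gamma}$.

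*(e) $I>k/2$, $v\in U_n$ and $q\le\frac12$.* Here we return to (15) and sum over $n$ in blocks. Since $\kappa\lesssim z^{-1/2}$, $k$ times the error for $v$ at step $n$ is
$$\lesssim\frac xn\Big(\frac{\sqrt x}n+p_{v,n}\,\mathbf E[Z_v^{-1/2};Z_v\ge1]\Big).$$
The chain leaves each state at most once, so $\sum_np_{v,n}\Pr(Z_v(n-1)=z)\le1$ for every $z$. Consider a block $n\in[j,2j)$ with $j=2^iT$. There $x_n\asymp x_j$ and $U_n\subseteq U_j$. Splitting at $z=x_j$ gives
$$\sum_{n\in[j,2j)}p_{v,n}\,\mathbf E[Z_v^{-1/2};Z_v\ge1]\lesssim\sqrt{x_j}+x_j^{-1/2}\sum_{n\in[j,2j)}p_{v,n}.$$
Sum over $v\in U_j$ using (18), which holds for every index. The block contributes $\lesssim x_j^{3/2-\gamma}\lesssim2^{-ia(\gamma-3/2)}$. This is summable over $i$, and (ii) follows.

### Step 4: The lower bound

We show that $kc(k,t)t\gtrsim T$ once $T$ exceeds a constant. Put $Y_v^{(n)}=Y_v-\chi_{v,n}W_n$ and $\phi_n(j)=j\Pr(W_n=j)$. Expanding $\mathbf E[Y_v;Y_v=k]$ gives
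$$kc(k,t)t=\sum_n\sum_vp_{v,n}\,\mathbf E\phi_n(k-Y_v^{(n)}).\tag{19}$$
Let $n_1=\lfloor T/L_1\rfloor$ for a constant $L_1$ much larger than $L$. For $n\in(n_1,Ln_1]$ we have $1/L_1\le x_n\le\frac12$, by $\theta_T/\theta_n\le T/n$ and (A). So for these $n$ and $k/2\le j\le k$,
$$\phi_n(j)\ge\tfrac12x_n(1-x_n)\gtrsim1.$$

Let $R$ be a large integer and $n_2=\min(RT,M)$. Discard three sets of vertices:

- those with $\mu_v(n_2)>k/4$, of which there are $O(TR^{1-a\gamma})$ by (7), and none if $n_2=M$;
- those with $\sum_{j\le n_2}p_{v,j}>R^2$, of which there are at most $T/R$;
- those with some $p_{v,j}>\frac12$, of which there are $O(1)$ by (6).

Fix $R$ large and take $T$ large. By (6), the discarded vertices carry at most $n_1/2$ of the sum $\sum_{n_1<n\le Ln_1}\sum_vp_{v,n}$. By (8), the others carry at least $n_1/2$. For each of the others, independence and Markov's inequality give
$$\Pr(Y_v^{(n)}\le k/2)\ge\prod_{j\le n_2}(1-p_{v,j})\cdot\Pr(I_{v,n_2}\le k/2)\ge\tfrac12e^{-2R^2}.$$
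Thus (19) is $\gtrsim T$. By (ii), $kN(k,t)\ge cT-C\gtrsim T$ for $T\ge T_0$, a constant. Since $T\ge\theta_M/k$, this covers all $k\le\theta_M/T_0$. □

## B Proof of Theorem 3

We prescribe $\bar f(s)=H-1$ for $s\ge2$. This fixes $h_n\asymp1/n$ and $\theta_n\asymp n^{1/H}$ before the individual affinities are chosen.

The construction has one stage for each large integer $J$. Choose an integer $t_0\ge2^J$ beyond the end of the previous stage. Put $t=2^Jt_0$ and $k=\lceil2^{J/H}\rceil$. Then $tk^{-H}\asymp t_0\to\infty$.

For $J/2\le j<J$, call $(2^jt_0,2^{j+1}t_0]$ block $j$, and put $u_j=2^{j/H}$. With horizon $mt$, the edges leaving this block have $\rho_n\asymp k/u_j$. Let $U_j$ consist of the last $\lceil2^jt_0u_j^{-\gamma}\rceil$ vertices before the block, and call these vertices special. The quantity inside the ceiling is at least one, because $t_0\ge2^J$.

For $v\in U_j$, set $f(v,s)=y_j$ when $s$ is in block $j$, and $f(v,s)=0$ otherwise. Choose $y_j$ so that $\sum p_{v,n}\rho_n=k$, where the sum runs over the edges leaving the block. Then $y_j\asymp u_j$.

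For each $s$, give all earlier non-special vertices the common affinity that makes $\bar f(s)=H-1$. This value lies in $[0,2(H-1)]$. Indeed, for large $J$ the special vertices form at most half of any initial segment, and for $s$ in block $j$ their total affinity is $O(su_j^{1-\gamma})=o(s)$. Since $|U_j|y_j^\gamma\lesssim s$, condition (B$_\gamma$) holds. Lemma 6 applies because $\gamma>H$.

Fix $v\in U_j$ and write $\rho=k/u_j$. A loop at $v$ has probability $o(1)$, and all $p_{v,n}$ are $o(1)$. So with probability bounded below, the first edge pointing to $v$ leaves block $j$ before the running sum of $p_{v,n}$ exceeds one. Given any such time, Lemma 6 yields
$$\mu=k+O(\rho),\qquad\sigma^2\asymp k\rho.$$
As $\rho=o(\sigma)$, Lemma 5 gives $\Pr(Z_v(mt)=k)\gtrsim\sqrt{u_j}/k$. The sets $U_j$ are disjoint, so
$$N(k,t)\gtrsim\frac{t_0}k\sum_{J/2\le j<J}u_j^{H+1/2-\gamma}.$$
The sum has order $\log k$ if $\gamma=H+\frac12$, and order $k^{H+1/2-\gamma}$ otherwise. □

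## C Proof of Theorem 4

Put $\alpha=1/H$ and $\beta_v=\beta(l_v)$.

**The attributes.** The strong law gives (B$_\gamma$) almost surely. Next, $\bar f(s)-\bar F(l_s)\to0$ almost surely. For the truncation $\min(F,R)$ this follows from Hoeffding's inequality, given $l_s$, and the Borel-Cantelli lemma. The remainder is controlled by the strong law for $(g-R)_+$.

Truncating at $R=s^{2/3}$ and using $\mathbf Eg^{3/2}<\infty$ also gives $\mathbf E|\bar f(s)-\bar F(l_s)|\lesssim s^{-1/3}$. So $\sum_s|\bar f(s)-\bar F(l_s)|/s$ is almost surely finite. The series $\sum_s((1+\bar F(l_s))^{-1}-\alpha)/s$ converges almost surely, since its terms are independent and centered with summable variances. By (3), $\theta_n/n^\alpha$ has a finite positive limit. Thus (A) holds with $a=b=\alpha$.

Fix $u>1$. Given $l_v$, the terms $F(l_v,l_s)/(s(1+\bar F(l_s)))$ for $v<s\le uv$ are independent and lie in $[0,g(l_v)/v]$. Their sum deviates from its mean by more than $g(l_v)v^{-1/4}$ with probability at most $2e^{-c\sqrt v}$. Hence almost surely, as $v\to\infty$,
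$$\sum_{n\le umv}p_{v,n}=\alpha\beta_v\log u+o(1+g(l_v)).\tag{20}$$
By monotonicity this holds for all $u\ge1$ at once, uniformly on compact sets. Also $p_{v,n}\lesssim(1+g(l_v))/n$. Finally, the empirical law of $(v/t,\beta_v,g(l_v))$ over $v\le t$ converges almost surely, with a uniform first coordinate independent of the others. Fix attributes with all these properties.

By passing to subsequences, it suffices to treat constant $k$, and $k\to\infty$ with $k=o(t^\alpha)$.

**Constant $k$.** Consider vertices with $v/t\to u\in(0,1)$, $\beta_v\to\beta$ and $g(l_v)$ bounded. By (20), the product in (2) tends, for $0\le\zeta<1$, to
$$\exp\Big(-\beta\int_{u^\alpha}^1\frac{1-\zeta}{1-\zeta+q\zeta}\,\frac{dq}q\Big)=\Big(\frac{u^\alpha}{1-(1-u^\alpha)\zeta}\Big)^\beta.$$
The $k$th coefficient of this function, integrated over $u\in(0,1)$, is $\mathrm B(k+\beta,H+1)/\mathrm B(\beta,H)$. Bounded convergence gives $c(k,t)\to c_k>0$, and Theorem 1(i) finishes this case.

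**Growing $k$.** Now $T\sim mtk^{-H}\to\infty$, $T/M\to0$, and $\rho_{\lfloor wT\rfloor}/k\to w^{-\alpha}$ for $w>0$. We compute the limit of $kN(k,t)/T$.

Vertex $1$ contributes $O(1/T)$, by the proof of Lemma 7. By (10), we may restrict to $\tau_v\in[T/R,RT]$, at a cost that vanishes as $R\to\infty$. On this range, Lemmas 5 and 6 bound all conditional point probabilities by $O(R/k)$. By (6), we may then discard the vertices with $mv<\eta T$ or $g(l_v)>1/\eta$, at a cost that vanishes as $\eta\to0$ for fixed $R$.

Take remaining vertices with $mv/T\to u$ and $\beta_v\to\beta$. Condition on $\tau_v=n$, where $n/T\to w$. Start the telescoping sum (11) at time $n$. As in (17), the conditional law of $Z_v(M)$ is within total variation distance $O(\sum_{j>n}w_j(M)\lambda_j)$ of the law of $W_n+I_{v,n}$. By (9), $\lambda_j\lesssim j^{-\delta}$, so (16) shows that this distance tends to zero.

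The terms of $I_{v,n}/k$ with $j>R'T$ have total mean $O((R')^{-\alpha})$. Together with (20), this shows that the Laplace transform of $(W_n+I_{v,n})/k$ at $\nu>0$ tends to
$$\frac1{1+\nu w^{-\alpha}}\exp\Big(-\alpha\beta\int_w^\infty\frac{\nu y^{-\alpha}}{1+\nu y^{-\alpha}}\,\frac{dy}y\Big)=(1+\nu w^{-\alpha})^{-1-\beta}.$$
So $Z_v(M)/k$ converges conditionally in law to $w^{-\alpha}\,\mathrm{Gamma}(1+\beta)$.

Log-concavity upgrades this to local convergence. Let $\pi$ be the conditional law, and interpolate $z/k\mapsto\log(k\pi(z))$ linearly. These functions are concave and bounded above. Every interval in $(0,\infty)$ has positive limiting mass, so they are also bounded below on compact subsets of $(0,\infty)$. They are therefore equicontinuous there, and weak convergence identifies their limit. Hence $k\pi(k)$ tends to the limiting density at $1$.

By (20), $\Pr(\tau_v>wT)\to(u/w)^{\alpha\beta}$ for $w\ge u$. Vertices with $\beta=0$ thus contribute nothing. For $\beta>0$, the variable $(u/w)^\alpha$ has limiting law $\mathrm{Beta}(\beta,1)$. Its product with an independent $\mathrm{Gamma}(1+\beta)$ variable is $\mathrm{Gamma}(\beta)$. So the mixture over all $w$ is $u^{-\alpha}\,\mathrm{Gamma}(\beta)$, whose density at $1$ is $u^{\alpha\beta}e^{-u^\alpha}/\Gamma(\beta)$.

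Sum over $v$ by bounded convergence. Then let $\eta\to0$ and $R\to\infty$, using monotone convergence. With $\beta=\beta(l)$, we obtain
$$\frac{kN(k,t)}{T/m}\to\mathbf E\int_0^\infty\frac{u^{\alpha\beta}e^{-u^\alpha}}{\Gamma(\beta)}\,du=H\,\mathbf E\frac{\Gamma(\beta+H)}{\Gamma(\beta)}.$$
On the other hand,
$$k^{1+H}c_k=H\,\mathbf E\left[\frac{\Gamma(\beta+H)}{\Gamma(\beta)}\cdot\frac{k^{1+H}\,\Gamma(k+\beta)}{\Gamma(k+\beta+H+1)}\right].$$
The integrand is $O((1+\beta)^H)$, which is integrable because $\beta\le mHg(l)$. By dominated convergence, $k^{1+H}c_k$ has the same limit. Since $T/m\sim tk^{-H}$, both claims follow. □
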